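# Network Coding in Cartesian Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blasiak showed that in the $k$-fold strong product of an $n$-node path, the network coding rate and the minimum multicut both equal $n^k-(n-1)^k$. Her code relies on the diagonal edges of the product. We ask what remains when these edges are deleted. The multicut falls to $O(n^{k-1}\log k)$, as in Alon's theorem on the torus, but we show that the coding rate falls by a factor of only $O(\log k)$. More generally, take any $k$ node-capacitated instances with one source-sink pair each. Binary linear codes on their Cartesian product achieve the entire capacity region of their strong product up to a factor $O(\log k)$. For powers of a path, the factor lost tends to one when $k/(n\log n)\to\infty$. For $n\ge k^2$ it is $O(1/\epsilon)$ if we keep the diagonals that change at most $k^\epsilon$ coordinates. We leave open whether the logarithm is ever necessary.

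## I. Introduction

A network with $k$ source-sink pairs has three basic parameters. The multicommodity flow rate is the total rate that routing can deliver. The coding rate is the total rate when nodes may combine what they receive. The minimum multicut is the least capacity whose removal disconnects every pair.

In undirected edge-capacitated networks, coding gains at most a factor $O(\log k)$ over routing. It was recently shown that there can be a gain [14] and that it can reach this order [15]. In directed networks, both the coding rate [7] and the multicut [12] can exceed the flow rate by a factor of order $k$.

The network of Saks, Samorodnitsky and Zosin [12] shows both gaps at once. It is the $k$-fold strong product of a path on $n$ nodes, with a source and a sink attached to each pair of opposite faces. Its flow rate is $n^{k-1}$. Blasiak [4] proved that its coding rate and minimum multicut both equal $n^k-(n-1)^k$, which is about $kn^{k-1}$ for large $n$. She obtained this from a theorem that combines linear codes under the strong product.

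In her code an interior node adds the symbols of $2^k-1$ neighbors, and all but $k$ of them are diagonal neighbors. This suggests a question that does not seem to have been considered: *does the coding rate depend on the diagonals?* Deleting them leaves the Cartesian product, which for paths is the ordinary grid.

For cuts, the corresponding question has been studied on the torus. Bollobás, Kindler, Leader and O'Donnell [5] showed that exactly $n^k-(n-1)^k$ nodes must be deleted from the strong power of an $n$-cycle to destroy all non-contractible cycles. They also showed that far fewer suffice in the Cartesian power. The latter bound was improved by Alon and Klartag [3], and then to $O(n^{k-1}\log k)$ by Alon [2]. One might therefore expect the coding rate to collapse as well. The $k$-dimensional lattice codes of Goseling et al. [6] also use diagonal neighbors, and we know of no earlier bound for the grid that improves on routing.

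### A. Our Contributions

We show that most of the coding rate survives. For the grid, our results give the following.

**Theorem I.1.** *Let $n\ge k\ge2$. In the $k$-fold Cartesian product of an $n$-node path, the flow rate is $n^{k-1}$ and the minimum multicut is at most $(2\ln 2k+1)n^{k-1}$. The coding rate $R$ satisfies*
$$\frac{k\,n^{k-1}}{7\log_2 4k}\le R\le k\,n^{k-1}.$$

So the two parameters that coincide in the strong product differ by a factor $\Omega(k/\log^2k)$ in the Cartesian product.

Our main result, Theorem IV.1, applies to any factors that are served by node-disjoint paths, and it controls the rate of each factor separately. For factors with one pair each, it determines the capacity region of the Cartesian product up to a factor $O(\log k)$. Section V removes the logarithm in three cases:

- boxes whose side lengths grow rapidly;
- grids with $k/(n\log n)\to\infty$;
- grids with $n\ge k^2$ that keep the diagonals changing at most $k^\epsilon$ coordinates, for fixed $\epsilon>0$.

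The proof has three steps. First, with $2a$ transmissions per node, every node can act as a relay for all terminals whose faces are within distance $a$ of it. Second, a recursion that folds the box doubles $a$ while halving the amount of data left to deliver. Third, codes for very different side lengths can be superposed at almost no cost.

Several ingredients are known. The first step is an explicit instance of linear multicast [9] and its dual, the computation of a sum [11]. The second iterates the butterfly of Ahlswede et al. [1]. The third uses zero-forcing at the terminals, as in work on two unicast sessions [8]. The multicut bound adapts Alon's result, and we claim no novelty for it.

## II. Preliminaries

We use the networks of [4].

**Definition II.1.** An *instance* is an undirected graph with nodes of unit capacity, together with a list of source-sink pairs. Each terminal is *attached* to a set of nodes. Sources only send and sinks only receive. A *multicut* is a set of nodes that meets every path from a source to its own sink.

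**Definition II.2.** The *Cartesian product* $N_1\square\cdots\square N_k$ and the *strong product* $N_1\boxtimes\cdots\boxtimes N_k$ both have node set $V_1\times\cdots\times V_k$, and both contain the pairs of all the factors. A terminal of $N_i$ is attached to $x$ when it is attached to $x_i$ in $N_i$. Distinct nodes are adjacent in the strong product if they are equal or adjacent in every coordinate. The Cartesian product keeps only the edges that change one coordinate.

**Definition II.3.** A *code* of block length $T$ is a sequence of one-bit *transmissions*, at most $T$ by each node. A transmission by $v$ is the sum over $\mathbb F_2$ of some earlier transmissions by $v$ or its neighbors, plus an *injection*. The injection is a linear function of the messages of the sources attached to $v$.

Each sink hears the nodes attached to it and must recover its message by a linear map. The *rate* of a pair is the length of its message divided by $T$. A rate vector is *achievable* if it is a limit of rate vectors of codes.

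We call a code *scalar* if $T=1$. These are linear network codes in the sense of [4]. Running codes one after another shows that the achievable vectors form a convex set. Our upper bounds will also hold for nonlinear codes.

**Definition II.4.** A code is *graded* if its transmissions can be given integer degrees so that each transmission uses only transmissions whose degree is exactly one smaller.

A *box* is a Cartesian product of paths, $Q=\prod_j[\ell_j]$. Source $j$ is attached to the face $x_j=1$ and sink $j$ to the face $x_j=\ell_j$. We write $|x|=\sum_jx_j$ and $\bar x_j=\ell_j+1-x_j$, and $e_j$ denotes the $j$th unit vector. For an integer $a\ge1$, let
$$A_a(x)=\{j:x_j\le a\},\qquad B_a(x)=\{j:x_j>\ell_j-a\}.$$
These are the sources and the sinks near $x$. Note that $B_a(x)=A_a(\bar x)$.

Finally, $\mathcal P_n^{k,d}$ is the $k$-fold strong product of the $n$-node path, restricted to the edges that change at most $d$ coordinates. The case $d=1$ is the *grid*, and $d=k$ is the network of Saks et al. For every $d$ the flow rate is $n^{k-1}$, since each source-sink path has at least $n$ nodes and parallel lines attain this bound.

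## III. Cuts and Rates

We first record the usual cut bound.

**Observation III.1.** *Let $I$ be a set of pairs. If a set $M$ of nodes meets every path from a source of $I$ to a sink of $I$, then the total rate of $I$ is at most $|M|$.*

*Proof.* Fix the messages of all other pairs. Everything heard by the sinks of $I$ is then determined by the at most $T|M|$ bits that $M$ transmits. ∎

The next observation lets us divide the nodes of a product among its pairs.

**Observation III.2.** *Let $E_j$ be independent events, and suppose $0\le\rho_j\le\Pr[E_j]$ and $\sum_j\rho_j\le1$. There is a randomized rule that selects at most one index $j$ for which $E_j$ holds, and selects each $j$ with probability at least $\rho_j/2$.*

*Proof.* When $E_j$ holds, mark $j$ independently with probability $\rho_j/\Pr[E_j]$. Select a marked index uniformly. Given that $j$ is marked, the number $X$ of other marks has mean at most $1$. Hence $\mathbb E[1/(1+X)]\ge1/2$ by convexity. ∎

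We also need a version of Alon's bound [2] for the box. The proof below uses the exponential clocks familiar from [10].

**Proposition III.3.** *For $n\ge2$ and $1\le d\le k$, the instance $\mathcal P_n^{k,d}$ has a multicut of size at most $d\,(2\ln(2k/d)+1)\,n^{k-1}$.*

*Proof.* Let $\beta=\ln(2k/d)/(n-1)$. For each corner $z\in\{1,n\}^k$, draw an independent exponential variable $X_z$ of mean $1$. The score of $z$ at a node $x$ is $X_z/w_z(x)$, where $w_z(x)=e^{-\beta\|x-z\|_1}$. Give $x$ the label $z$ if every other score at $x$ is more than $e^{\beta d}$ times the score of $z$. This happens with probability
$$\frac{w_z(x)}{w_z(x)+e^{\beta d}\sum_{z'\ne z}w_{z'}(x)}.$$
So $x$ is unlabeled with probability at most $1-e^{-\beta d}\le\beta d$. If $x_j\in\{1,n\}$, then $x$ has a label $z$ with $z_j\ne x_j$ with probability at most $e^{-\beta(n-1)}=d/2k$. Delete the nodes of both kinds. Their expected number is at most $\beta dn^k+dn^{k-1}$, which is within the stated bound.

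Along an edge, the ratio of two scores changes by a factor of at most $e^{2\beta d}$. Adjacent labeled nodes therefore have the same label. A surviving path from source $j$ to sink $j$ would have a label with both $z_j=1$ and $z_j=n$, so there is no such path. ∎

## IV. Preserving Rates in Products

Our main theorem compares the rates available in the two products.

**Theorem IV.1.** *Let $N_1,\dots,N_k$ be instances, $k\ge2$. Suppose $N_i$ has $n_i$ nodes and contains $r_i$ node-disjoint paths, each from a source to its own sink. Put $\nu=\prod_in_i$, and consider the conditions*
$$0\le R_i\le\frac{r_i}{n_i}\,\nu\quad\text{for all } i,\qquad\sum_iR_i\le\nu.\tag{1}$$

1. *If (1) holds, then $N_1\square\cdots\square N_k$ has an achievable rate vector in which, for every $i$, the pairs of $N_i$ have total rate at least $R_i/(96\log_22k)$.*
2. *Suppose also that each $N_i$ has a set of $r_i$ nodes separating all its sources from all its sinks. Then in every code on $N_1\boxtimes\cdots\boxtimes N_k$, the total rates $R_i$ of the factors satisfy (1).*

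If $N_i$ has one pair and $r_i$ is maximum, then the hypothesis of part 2 holds by Menger's theorem.

We state three lemmas now and prove them at the end of the section. In a box $Q$, an *$a$-batch* is a family of bits $u_j(x)$, indexed by $x\in Q$ and $j\in A_a(x)$, where $u_j(x)$ is held by source $j$. Its *sums* are
$$U(x)=\sum_{j\in A_a(x)}u_j(x).$$
The batch is *delivered* if each sink $j$ knows $U(x)$ whenever $j\in A_a(x)$. The first lemma sends each sum to the sinks in $B_a(x)$. The second uses this to deliver batches.

**Lemma IV.2.** *For any $a$-batch, there is a graded scheme with $2a$ transmissions per node after which each sink $j$ knows $U(x)$ whenever $j\in B_a(x)$.*

**Lemma IV.3.** *Let $L\ge0$ be an integer with $2^La\ge\max_j\ell_j$. Any $2^L$ $a$-batches can be delivered by a graded scheme with $2^L\cdot2a(L+1)$ transmissions per node.*

To send messages with a batch, choose an *owner* $j\in A_a(x)$ for each node $x$ with $A_a(x)\neq\emptyset$. Let $u_j(x)$ be a new message bit, and let the other bits at $x$ be zero. Each owned node then carries one message bit, and a batch costs $2a(L+1)$ transmissions per node on average.

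**Lemma IV.4.** *Let $Q=Q_1\square\cdots\square Q_m$ be a product of boxes. Suppose each $Q_b$ has a graded code of block length $T_b$ that gives each of its pairs $j$ rate $\rho_j|Q_b|$. Let $\delta_b$ be the sum of $1/\ell_i$ over the pairs $i$ of $Q_{b+1},\dots,Q_m$. Then $Q$ has a code of block length $\prod_bT_b$ that gives each pair $j$ of each $Q_b$ rate at least $(\rho_j-2\delta_b)|Q|$.*

The application to the grid needs only the first two lemmas, so we give it before the main proof.

**Corollary IV.5.** *For every integer $1\le a\le n$, the grid has a code of total rate*
$$\frac{n^k-(n-a)^k}{2a\,(1+\lceil\log_2(n/a)\rceil)}.$$

*Proof.* Exactly $n^k-(n-a)^k$ nodes can be given an owner. Apply Lemma IV.3. ∎

With $a=1$, the numerator is exactly the rate of Blasiak's code.

*Proof of Theorem I.1.* Take $a=\lceil n/k\rceil\le2n/k$. The numerator in Corollary IV.5 is at least $(1-1/e)n^k$, and the denominator is at most $(4n/k)\log_24k$. This gives the lower bound on $R$. The upper bound is Observation III.1 applied to the union of the sink faces. The multicut bound is Proposition III.3 with $d=1$. ∎

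*Proof of Theorem IV.1.* For part 2, let $M_i$ be the separating set in $N_i$. A path in the strong product projects to a walk in $N_i$, so $\{x:x_i\in M_i\}$ separates the sources of $N_i$ from its sinks. Apply Observation III.1 to these sets and to the set of all nodes.

For part 1, we first treat a box $Q$ with at most $k$ pairs. Call a vector $\rho\ge0$ *admissible* if $\rho_j\le1/\ell_j$ for all $j$ and $\sum_j\rho_j\le1$. Put
$$L=\lceil\log_22k^3\rceil,\qquad\gamma=4(L+1)\le12\log_22k.$$

**Boxes with comparable sides.** Suppose the shortest side is $\ell$ and the longest is at most $k^2\ell$. We claim that for admissible $\rho$, the rates $\rho_j|Q|/\gamma$ are achievable by graded codes.

Let $a=\max(1,\lfloor\ell/k\rfloor)$. Then $\ell/2k\le a\le\ell$, so $2^La\ge k^2\ell$. Also $a\sum_j\rho_j\le1$. This is clear if $a=1$, and otherwise it follows from $a\le\ell/k$ and $\rho_j\le1/\ell$.

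For uniform $x\in Q$, the events $j\in A_a(x)$ are independent and have probabilities $a/\ell_j\ge a\rho_j$. By Observation III.2, we can choose owners at random so that $j$ owns at least $a\rho_j|Q|/2$ nodes in expectation. Apply Lemma IV.3 and share time among the choices of owners. This proves the claim.

**Arbitrary boxes.** We claim that for admissible $\rho$, the rates $\rho_j|Q|/4\gamma$ are achievable. Put pair $j$ in *band* $t$ if $k^{2t}\le\ell_j<k^{2t+2}$. Each band defines a box with comparable sides.

Apply Lemma IV.4 to the even bands in increasing order, and run the resulting code separately for each value of the remaining coordinates. If $i$ lies in a later even band than $j$, then $\ell_i\ge k^2\ell_j$. Each pair $j$ in an even band therefore gets rate at least
$$\left(\frac{\rho_j}{\gamma}-\frac{2}{k\ell_j}\right)|Q|.$$
A second code does the same for the odd bands. Routing along straight lines gives every pair rate $|Q|/(k\ell_j)$. Sharing time among these three with weights $\frac14,\frac14,\frac12$ proves the claim.

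**Arbitrary factors.** Partition the nodes of each $N_i$ into its $r_i$ paths and single nodes. This partitions the Cartesian product into node-disjoint boxes.

For a uniform node $x$, let $E_i$ be the event that $x_i$ is the first node of one of the $r_i$ paths. Apply Observation III.2 with $\rho_i=R_i/\nu$. Let $R_i^Q$ be the expected number of nodes of the box $Q$ at which $i$ is selected. All these nodes lie on the corresponding source face of $Q$, so the vector $(R_i^Q/|Q|)_i$ is admissible for $Q$. Moreover, $\sum_QR_i^Q\ge R_i/2$.

Running the boxes in parallel gives the pairs of $N_i$ total rate at least $R_i/8\gamma\ge R_i/(96\log_22k)$. ∎

*Proof of Lemma IV.2.* We serve the $a$ residue classes of $|x|$ modulo $a$ separately. Let $W$ be the set of nodes in one class. We use two transmissions per node for $W$.

**Gathering.** Cut each $[\ell_j]$ into consecutive intervals of length $a$, starting from $1$. The last interval may be shorter. Products of these intervals are *cells*. In order of increasing $|x|$, node $x$ transmits
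$$Y(x)=\sum_lY(x-e_l)+\sum_{j:\,x_j=1}\xi_j(x).$$
The first sum runs over those $l$ for which $x-e_l$ is in the cell of $x$, and $\xi_j(x)$ is injected by source $j$.

Let $P(x,w)$ be the parity of the number of increasing lattice paths from $x$ to $w$ that stay in one cell. Source $j$ contributes
$$\sum_{x:\,x_j=1}P(x,w)\,\xi_j(x)$$
to $Y(w)$. This is zero unless $j\in A_a(w)$.

Let $W_j=\{w\in W:w_j\le a\}$. Two nodes of $W_j$ that agree outside coordinate $j$ are equal, because their $j$th coordinates lie in $[a]$ and are congruent modulo $a$. So the relation "$v_l\le w_l$ for all $l\ne j$" is a partial order on $W_j$.

Let $v^\circ$ be $v$ with its $j$th coordinate replaced by $1$. Then $P(v^\circ,w)=0$ unless $v\le w$ in this order. Also $P(w^\circ,w)=1$, since the only path is straight. The matrix $(P(v^\circ,w))_{v,w\in W_j}$ is thus unitriangular. Source $j$ can therefore choose its injections so that it contributes exactly $u_j(w)$ at every $w\in W_j$. When all sources do this, $Y(w)=U(w)$ for every $w\in W$.

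**Scattering.** Form cells in the same way, but starting from $\ell_j$ and going down. Node $x$ transmits
$$Z(x)=\sum_lZ(x-e_l)+\mathbf 1_W(x)\,Y(x),$$
where the sum now stays within the new cell of $x$.

The values heard by sink $j$ depend only on the bits $U(w)$ with $w\in W$ and $w_j>\ell_j-a$. For each such $w$, the sink reads $Z$ at the node obtained by replacing $w_j$ with $\ell_j$. The resulting linear system is unitriangular by the same argument, so the sink recovers all these bits.

Giving $Y(x)$ degree $|x|$ and $Z(x)$ degree $|x|+1$ shows that the scheme is graded. ∎

*Proof of Lemma IV.3.* We use induction on $L$. If $L=0$, then $A_a(x)$ and $B_a(x)$ both contain every pair, and Lemma IV.2 applies.

Let $L\ge1$. Let $\phi_j$ be the permutation of $[\ell_j]$ that sends $1,\ell_j,2,\ell_j-1,\dots$ to $1,2,3,4,\dots$. Then $\phi_j(t)\le2a$ exactly when $t\le a$ or $t>\ell_j-a$. Applying these permutations coordinatewise gives a permutation $\phi$ of $Q$ with
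$$A_{2a}(\phi(x))=A_a(x)\cup A_a(\bar x).$$

Apply Lemma IV.2 to each of the $2^L$ batches. Then pair up the batches. From each pair $u,u'$, form the $2a$-batch
$$u''_j(\phi(x))=u_j(x)+u'_j(\bar x),$$
where undefined terms are zero. Its sum at $\phi(x)$ is $U(x)+U'(\bar x)$. Deliver the $2^{L-1}$ new batches by induction.

A sink $j\in A_a(x)$ now knows $U(x)+U'(\bar x)$. It also knows $U'(\bar x)$, because $A_a(x)=B_a(\bar x)$. So it knows $U(x)$. Similarly, a sink $j\in A_a(\bar x)=B_a(x)$ knows $U(x)$ and hence $U'(\bar x)$. Both original batches are delivered.

The number of transmissions per node is $2^L\cdot2a+2^{L-1}\cdot4aL=2^L\cdot2a(L+1)$. ∎

*Proof of Lemma IV.4.* Pad the code for $Q_b$ so that each node makes exactly $T_b$ transmissions, and let $\Omega_b$ be the set of all its transmissions. Their values satisfy $y=J_by+\xi$, where $\xi$ is the vector of injections and the matrix $J_b$ records which transmissions are added.

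Let $\Omega=\prod_b\Omega_b$. Each element of $\Omega$ belongs to a node of $Q$, and each node has $\prod_bT_b$ of them. We use the rule $y=Jy+\xi$ on $\Omega$, where
$$J=\sum_bI\otimes\cdots\otimes J_b\otimes\cdots\otimes I.$$
Each dependency changes one factor and lowers the total degree by one. So this is a valid sequence of transmissions in $Q$.

**One factor alone.** Suppose that only the sources of $Q_b$ are active. Write $J=J_b\otimes I+I\otimes S$. The matrix $S$ is nilpotent, so $H=(I-S)^{-1}$ exists. Let $D$ be block diagonal, with block $H^{\deg\omega}$ for each $\omega\in\Omega_b$. Since the code is graded, $D(J_b\otimes I)D^{-1}=J_b\otimes H$. Therefore
$$I-J=(I\otimes H^{-1})\,D\,\big((I-J_b)\otimes I\big)\,D^{-1}.$$

Let $\xi$ list the injections of $|\Omega|/|\Omega_b|$ independent copies of the code for $Q_b$. If the sources inject $(I\otimes H^{-1})D\xi$, then
$$D^{-1}y=\big((I-J_b)^{-1}\otimes I\big)\xi,$$
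which lists the transmissions of those copies.

The maps $D$ and $I\otimes H$ act separately on each fiber $\{\omega\}\times\prod_{c\ne b}\Omega_c$. A terminal of $Q_b$ that is attached to the node of $\omega$ is attached to the whole fiber. So the sources can make these injections and the sinks can undo $D$. Pair $j$ thereby conveys $\rho_j|\Omega|$ bits.

**All factors together.** By linearity, each decoder now outputs its own message plus interference from the other factors. Let $j$ be a pair of $Q_b$.

The sinks of later factors hear at most $\delta_b|\Omega|$ transmissions in total. Restrict source $j$ to the subspace $X_j$ of messages that contribute zero to all of them. This subspace has codimension at most $\delta_b|\Omega|$.

Once all sources are so restricted, only later factors interfere with sink $j$. They inject into at most $\delta_b|\Omega|$ transmissions, so their interference lies in a fixed subspace $I_j$ of at most that dimension. Restrict source $j$ further, to a complement of $X_j\cap I_j$ in $X_j$. Sink $j$ can then decode, and at least $(\rho_j-2\delta_b)|\Omega|$ message bits remain. ∎

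Long blocks are not needed to reach the order of magnitude in Theorem I.1.

**Corollary IV.6.** *For $n\ge k\ge5$, the grid has a scalar code of rate $\Omega(kn^{k-1}/\log k)$.*

*Proof.* Take the code from the proof of Theorem I.1 in dimension $k-3$, and let $R'$ be its rate. It consists of $q=2^La(L+1)$ rounds, each with one gathering and one scattering. No round uses a transmission from another round. We have
$$q\le2n(\log_2n+2)\le\lfloor n^3/2\rfloor.$$

The grid $[n]^3$ has a matching with $\lfloor n^3/2\rfloor$ edges. Above each of these edges lie two adjacent copies of $[n]^{k-3}$. They can host one round, with $Y$ sent in the first copy and $Z$ in the second. At least $\lfloor n^3/2\rfloor/2q$ complete copies of the code fit, and each carries $2qR'$ bits. The resulting scalar rate is at least $\lfloor n^3/2\rfloor R'$. ∎

## V. Cases Without the Logarithm

In the first two cases, the Cartesian product is asymptotically as good as the strong product.

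**Theorem V.1.** *Let $Q$ be a box with $\ell_{j+1}\ge\lambda\ell_j$ for all $j$, where $\lambda>3$. There is a scalar code that gives every pair $j$ rate at least $\left(1-\frac2{\lambda-1}\right)|Q|/\ell_j$.*

*Proof.* Apply Lemma IV.4 to the individual paths, each with the code that forwards one bit. Here $\rho_j=1/\ell_j$ and $\delta_j\le1/((\lambda-1)\ell_j)$. ∎

Pair $j$ cannot exceed rate $|Q|/\ell_j$ even when it is alone. Routing satisfies $\sum_j\ell_jR_j\le|Q|$, so it cannot give all $k$ pairs more than a $1/k$ fraction of these rates.

**Theorem V.2.** *If $n\ge2$ and $k/(n\log n)\to\infty$, then the coding rate of the grid is $(1-o(1))n^k$.*

*Proof.* The upper bound $n^k$ is immediate. Let $b=\lfloor k/2n\rfloor$ and $L=\lceil\log_2n\rceil$. Call $x$ *rich* if $|A_1(x)|\ge b$ and $B_1(x)\ne\emptyset$. By the Chernoff bound, the number $m$ of rich nodes is at least $(1-2e^{-k/8n})n^k$.

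Form a $1$-batch in which, at each rich node $x$, a fixed set of $b$ sources in $A_1(x)$ contribute one new bit each. Repeat this pattern $2^L$ times under each permutation of the coordinates, giving $q=2^Lk!$ batches. They contain $qm$ groups of $b$ bits, and every set of $b$ sources occurs equally often. Lemma IV.3 delivers the group sums with $2q(L+1)$ transmissions per node.

For each group, with source set $I$, each sink $j\in I$ still needs the sum of the other $b-1$ bits. Call this a request of type $(I\setminus\{j\},j)$. There are $qmb$ requests, divided equally among the types.

A rich node $x$ can serve a request of type $(I',j)$ with one transmission if $I'\subseteq A_1(x)$ and $j\in B_1(x)$. Fix one such type for each rich node, and repeat this assignment $2^Lb$ times under each permutation of the coordinates. This uses $qb$ transmissions per node and serves $qmb$ requests, again divided equally among the types. So every request is served.

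The rate is $mb/(b+2L+2)=(1-o(1))n^k$. ∎

The third case shows that short diagonals restore the order of the coding rate, although they do not restore the multicut.

**Theorem V.3.** *For $2\le d\le k$ and $n\ge k^2$, the coding rate of $\mathcal P_n^{k,d}$ is $\Omega\!\left(\frac{\log d}{\log k}\,kn^{k-1}\right)$.*

In particular, for fixed $0<\epsilon<1$, $d=\lfloor k^\epsilon\rfloor$ and $n\ge k^2$, the coding rate is $\Theta(kn^{k-1})$. By Proposition III.3, the multicut is $O(k^\epsilon n^{k-1}\log k)$.

The proof merges about $d/2$ sums at a time instead of two. It uses Blasiak's Kronecker product [4] to keep these sums separate. It also couples symbols indexed by subsets, in a way that resembles the storage codes of Ye and Barg [13].

*Proof.* For $d<4$, use Theorem I.1. Otherwise let $h=\lfloor d/2\rfloor$ and $b=2h$. We work over a finite field of characteristic $2$ with distinct elements $\lambda_1,\dots,\lambda_b$. Writing each symbol in bits gives a binary code of the same rate. All probabilities below are rational. By repeating the construction enough times, we may assume that each random choice takes each value with exactly its prescribed frequency.

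A *job* consists of a *team* $I\subseteq[k]$ and one symbol held by each source in $I$. Its *value* is the sum of these symbols. It is *done* when all sinks in $I$ know the value. A random team has *density* $p$ if it contains each index independently with probability $p$.

Let $I_1,\dots,I_b$ be disjoint teams and let $\tau\subseteq[b]$. An *exchange of type $\tau$* takes as input, for each $c\in\tau$, a sum of symbols held by the sources of $I_c$. For each $r\notin\tau$, it gives the sinks of $I_r$ one prescribed linear combination of the inputs.

Fix $1/n\le p\le1/b$. Draw $(I_1,\dots,I_b)$ by placing each index independently into each one of the teams with probability $p$, and into none with the remaining probability.

**The cost of exchanges.** We claim that for a fixed type and teams drawn in this way, $(n-2)^k$ exchanges cost $O(bpn)$ transmissions per node on average.

Let $a=1+\lceil bp(n-2)\rceil$, and partition $[k]$ into classes $K_1,\dots,K_b$. Call a node *inner* if all its coordinates lie in $[2,n-1]$. As in Lemma IV.2, we treat one residue class $W$ at a time.

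Define $(F_cY)(x)=Y(x)-\sum_{l\in K_c}Y(x-e_l)$, keeping only terms in the gathering cell of $x$. These operators commute and are invertible. A product of distinct $F_c$ changes at most $b\le d$ coordinates, each by one. So the nodes can transmit the solution $Y$ of $(\prod_cF_c)Y=\xi$, and each node can compute its own entry of
$$\Big(\prod_{g\ne c}F_g\Big)Y=F_c^{-1}\xi .$$
The operator $F_c^{-1}$ changes only the coordinates in $K_c$, so only sources in $K_c$ contribute at an inner node. The unitriangular argument of Lemma IV.2 applies to paths that use only these directions. Thus each inner $w\in W$ obtains, for every $c$, any desired sum from the sources in $A_a(w)\cap K_c$.

Each inner $w\in W$ next transmits $b$ outputs $O_1(w),\dots,O_b(w)$. Put $O_r=0$ at all other nodes. Define $F'_c$ using the scattering cells, and let the nodes transmit the solution $Z$ of
$$\Big(\prod_cF'_c\Big)Z=\sum_r\Big(\prod_{c\ne r}F'_c\Big)O_r.$$
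Then $Z=\sum_r(F'_r)^{-1}O_r$. On the face of a sink in $K_r$, only the $r$th term can be nonzero. As before, the sinks in $B_a(w)\cap K_r$ recover $O_r(w)$.

Over all residue classes, this takes $2a+b=O(bpn)$ transmissions per node. Each inner node $x$ performs one exchange, with teams $A_a(x)\cap K_c$ for $c\in\tau$ and $B_a(x)\cap K_c$ for $c\notin\tau$.

Choose $x$ and the partition uniformly. The indices then join these teams independently, and each team is joined with probability $(a-1)/(b(n-2))\ge p$. Discarding members at random gives the required distribution, which proves the claim.

**Merging jobs.** We claim that $q$ jobs of density $p$ can be reduced to $q/h$ jobs of density $hp$ using at most $3q/h$ exchanges.

Draw $(I_1,\dots,I_b)$. For each $h$-element set $\sigma\subseteq[b]$ and each $c\in\sigma$, take one job with team $I_c$, and call its value $X_c(\sigma)$. Each $I_c$ has density $p$, so repeated draws use up the given jobs exactly. For each $\sigma$, create a new job with team $\bigcup_{c\in\sigma}I_c$ and value
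$$U(\sigma)=\sum_{c\in\sigma}X_c(\sigma).$$
Its team has density $hp$.

Two exchanges of type $\sigma$ give the sinks of each $I_r$, $r\notin\sigma$, the values $U(\sigma)$ and
$$C_r(\sigma)=\sum_{c\in\sigma}\frac{X_c(\sigma)}{\lambda_r-\lambda_c}.$$
For each $(h-1)$-element set $\tau$, use one exchange of type $\tau$. Writing $\tau+g$ for $\tau\cup\{g\}$, the input of team $I_c$ is $\sum_{g\notin\tau}(\lambda_g-\lambda_c)X_c(\tau+g)$. The sinks of each $I_r$, $r\notin\tau$, receive
$$\Delta_r(\tau)=\sum_{g\notin\tau}\ \sum_{c\in\tau}\frac{\lambda_g-\lambda_c}{\lambda_r-\lambda_c}\,X_c(\tau+g).$$
For $g=r$, the inner sum is $U(\tau+r)-X_r(\tau+r)$. For $g\ne r$, we may include the term $c=g$, since its coefficient is zero. The inner sum then equals
$$U(\tau+g)+(\lambda_g-\lambda_r)\,C_r(\tau+g),$$
which the sinks of $I_r$ already know. Once the new job for $\tau+r$ is done, these sinks therefore recover $X_r(\tau+r)$. So all the original jobs are done.

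Each draw handles $h\binom bh$ jobs with at most $3\binom bh$ exchanges, which proves the claim. Since $(n-2)^k\ge n^k/2$, one merging step costs $O(qp\,n^{1-k})$ transmissions per node.

**The rate.** Let $s=\lceil\log_hk\rceil$ and $p_0=h^{-s}/2$. Then $1/n\le1/k^2\le p_0\le1/2k$. Start with $q$ jobs of density $p_0$. At least $qkp_0/2$ of them have a nonempty team, and each of these carries one message symbol of one team member.

Merge $s$ times. The densities at which we merge lie between $p_0$ and $1/b$. The product of the number of jobs and their density stays equal to $qp_0$, so each step costs $O(qp_0n^{1-k})$.

There remain $2qp_0$ jobs. Lemma IV.2 with $a=n$ does any $n^k$ jobs with $2n$ transmissions per node. The total cost is thus $O(sqp_0n^{1-k})$, and the rate is $\Omega(kn^{k-1}/s)$. Finally, $s=O(\log k/\log d)$. ∎

## VI. Conclusions and Open Questions

Deleting the diagonals from the network of Saks et al., with $n\ge k$, reduces the multicut by a factor $\Omega(k/\log k)$. It reduces the coding rate by a factor of only $O(\log k)$.

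We have not determined the exact order of the coding rate of the grid for $n\ge k$. Some loss is unavoidable. For $k\ge2$, the function $\min_jx_j+\max_jx_j$ changes by at most one along an edge of the grid. The nodes where it equals $n+1$ therefore separate all sources from all sinks. For fixed $k$ and large $n$, there are $(\frac12+o(1))kn^{k-1}$ of them. Is the true loss bounded, or does it grow with $k$?

Theorem IV.1 also requires the factors to be served by disjoint paths, while Blasiak's product theorem accepts arbitrary linear codes over a common field. Is the linear coding rate of a Cartesian product of $k$ arbitrary instances always within a polylogarithmic factor in $k$ of that of their strong product?

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[2] N. Alon, "Economical elimination of cycles in the torus," *Combin. Probab. Comput.*, vol. 18, 2009.

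[3] N. Alon and B. Klartag, "Economical toric spines via Cheeger's inequality," arXiv:0809.3169.

[4] A. Blasiak, "Multicut lower bounds via network coding," arXiv:1305.3869.

[5] B. Bollobás, G. Kindler, I. Leader, and R. O'Donnell, "Eliminating cycles in the discrete torus," *Algorithmica*, vol. 50, no. 4, 2008.

[6] J. Goseling, R. Matsumoto, T. Uyematsu, and J. H. Weber, "Lower bounds on the maximum energy benefit of network coding for wireless multiple unicast," *EURASIP J. Wireless Commun. Netw.*, 2010.

[7] N. J. A. Harvey, R. D. Kleinberg, and A. Rasala Lehman, "Comparing network coding with multicommodity flow for the $k$-pairs communication problem," MIT technical report, 2004.

[8] S. Huang and A. Ramamoorthy, "An achievable region for the double unicast problem based on a minimum cut analysis," arXiv:1111.0595.

[9] S.-Y. R. Li, R. W. Yeung, and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, no. 2, 2003.

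[10] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.

[11] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[12] M. Saks, A. Samorodnitsky, and L. Zosin, "A lower bound on the integrality gap for minimum multicut in directed networks," *Combinatorica*, vol. 24, no. 3, 2004.

[13] M. Ye and A. Barg, "Explicit constructions of optimal-access MDS codes with nearly optimal sub-packetization," *IEEE Trans. Inf. Theory*, vol. 63, no. 10, 2017.

[14] X. Zhang, B. Li, and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367.

[15] "A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks," arXiv:2612.40124.
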